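# NORM CONVERGENCE AND RESIDUALS OF THE CYCLIC AND SIMULTANEOUS ALGORITHMS FOR CONTINUOUS DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Peng and Liu showed that a cyclic and a simultaneous algorithm for the multiple split common fixed point problem converge weakly. We determine the sets of parameters on which norm convergence can fail. We consider consistent problems in separable Hilbert spaces whose mappings are continuous, demicontractive and satisfy the demiclosedness condition, with at least two mappings on the domain space. If runs may begin at any index, the failure sets are exactly the analytic sets invariant under shifting the relaxation sequence. Any invariant analytic set of cyclic parameters inside the failure set can also be prescribed as the set on which the residuals fail to vanish. The examples are of class $C^\infty$. For constant relaxation, every analytic failure set occurs with $(1+\varepsilon)$-Lipschitz mappings and a unique solution. For constant relaxation we also find the worst-case order of the best residual of the cyclic algorithm in terms of a concave modulus of continuity.

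*2020 Mathematics Subject Classification.* 47J26, 47H09, 65K10, 03E15.

*Key words and phrases.* demicontractive mappings, split common fixed point, cyclic, simultaneous, norm convergence, analytic set.

## 1. Introduction

Let $H_1,H_2$ be separable real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Given mappings $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$, the multiple split common fixed point problem asks for a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^p Fix(U_i):\ Ax\in\bigcap_{j=1}^r Fix(T_j)\Big\}.\tag{1.1}$$

Censor and Segal [4] posed it for directed operators, and Moudafi [11] treated demicontractive mappings with $p=r=1$.

Throughout, $p\ge2$, $r\ge1$ and $\beta,\mu\in(0,1)$ are fixed. We rescale the inner product of $H_2$ so that $\|A\|=1$. We call the problem *admissible* if the $U_i$ are continuous and $\beta$-demicontractive, the $T_j$ are continuous and $\mu$-demicontractive, all $I-U_i$ and $I-T_j$ are demiclosed at zero, and $\Omega\neq\emptyset$.

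Tang, Peng and Liu [12] studied two algorithms, both of which first compute

$$u_n=x_n+\gamma\sum_{j=1}^r\eta_jA^*(T_j-I)Ax_n.\tag{1.2}$$

**Algorithm 1** (simultaneous).

$$x_{n+1}=(1-\alpha_n)u_n+\alpha_n\sum_{i=1}^p\omega_iU_iu_n.\tag{1.3}$$

**Algorithm 2** (cyclic). With $[n]=(n \bmod p)+1$,

$$x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{[n]}u_n.\tag{1.4}$$

Here $\eta$ and $\omega$ are vectors of positive weights with sum one, and

$$0<\gamma<1-\mu,\qquad 0<\inf_n\alpha_n\le\sup_n\alpha_n<1-\beta.\tag{1.5}$$

Both algorithms converge weakly to a point of $\Omega$ [12, Theorems 3.1 and 3.2]. The proof for Algorithm 2 also asserts, on the basis of continuity, that the residuals

$$\operatorname{res}(u_n):=\max_{1\le i\le p}\|u_n-U_iu_n\|$$

tend to zero. For a related cyclic scheme, Wang and Cui [14] proved weak convergence without continuity.

Iterations of this kind need not converge in norm. Examples were given by Genel and Lindenstrauss [5] for a firmly nonexpansive mapping, by Güler [6] for the proximal point algorithm, by Hundal [7] for alternating projections, and by Bauschke, Matoušková and Reich [1] for averaged projections. Bauschke and Tung [2, 3] recently found simpler examples, in which the Cesàro means also fail to converge in norm. These works do not decide whether norm convergence for one algorithm or one choice of parameters implies it for another. The nearest classification known to us is that of Komisarski and Paszkiewicz [9], who described the sets of relaxation parameters for which a composition of relaxed projections has a fixed point.

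Let $\Theta_S$ be the set of all choices $(\gamma,\eta,\omega,\{\alpha_n\})$ for Algorithm 1, and $\Theta_C$ the set of all choices $(\gamma,\eta,\{\alpha_n\})$ for Algorithm 2. Let $\Theta$ be their disjoint union, and let $\Theta_0$ consist of the choices with constant $\alpha_n$. A *run* of $\theta\in\Theta$ is a sequence $\{x_n\}_{n\ge n_0}$ generated with these parameters from any starting index and any starting point. For a given problem, put

$$\begin{aligned}
\mathcal W&=\{\theta\in\Theta:\text{ some run of }\theta\text{ does not converge in norm}\},\\
\mathcal R&=\{\theta\in\Theta:\ \operatorname{res}(u_n)\not\to0\text{ along some run of }\theta\}.
\end{aligned}$$

We prove three results.

1. The pairs $(\mathcal W,\mathcal R)$ of admissible problems are exactly the pairs of shift-invariant analytic sets with $\mathcal R\subset\mathcal W\cap\Theta_C$ (Theorem 3.1). Thus either algorithm can converge in norm for all parameters and starting points while the other fails for every choice of parameters. The assertion about residuals in [12] is false even for $C^\infty$ mappings, although the weak convergence theorem remains true.

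2. Within $\Theta_0$, every analytic set is the failure set of a problem with a unique solution and $(1+\varepsilon)$-Lipschitz mappings (Theorem 3.2). This is not so for Lipschitz constant $1$.

3. Suppose the $I-U_i$ have a concave modulus of continuity $\varphi$ with $\varphi(1)\ge1$, the relaxation is constant and $\operatorname{dist}(x_0,\Omega)\le1$. Then the best residual in $L\ge p^2$ cyclic steps has worst-case order $\min\{1,\varphi(p/\sqrt L)\}$ (Theorem 3.3).

Prescribing an orbit and extending the mapping by the Kirszbraun–Valentine theorem goes back to [5]. The use of a Gaussian kernel with harmonic step lengths is taken from [2]. Our main task is to force norm convergence, from every starting point, for all parameters outside the prescribed set.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $|\cdot|$ for the Euclidean norm.

**Definition 2.1.** Let $T:H\to H$ have a fixed point. It is *$k$-demicontractive* if
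$$\|Tx-z\|^2\le\|x-z\|^2+k\|x-Tx\|^2,$$
and *directed* if $\langle z-Tx,x-Tx\rangle\le0$, in each case for all $x\in H$ and $z\in Fix(T)$. The mapping $I-T$ is *demiclosed at zero* if $x_l\rightharpoonup x$ and $x_l-Tx_l\to0$ imply $Tx=x$.

A directed operator is $k$-demicontractive for every $k\ge0$. The next lemma is contained in the proofs of [12, Lemmas 3.1 and 3.2].

**Lemma 2.1** ([12])**.** *Put $\omega_{i,n}=\omega_i$ for Algorithm 1 and $\omega_{i,n}=\delta_{i,[n]}$ for Algorithm 2. For an admissible problem and $x\in\Omega$, we have $\|u_n-x\|\le\|x_n-x\|$ and*

$$\begin{aligned}\|x_{n+1}-x\|^2\le\|x_n-x\|^2&-\gamma(1-\mu-\gamma)\sum_j\eta_j\|(T_j-I)Ax_n\|^2\\&-\alpha_n(1-\beta-\alpha_n)\sum_i\omega_{i,n}\|U_iu_n-u_n\|^2.\end{aligned}$$

Let $q=r+p$, and let $f_1,\dots,f_q$ be the standard basis of $\mathbb R^q$. We identify $\theta\in\Theta$ with the sequence $c=(c_m)_{m\ge0}$ in $\mathbb R^q$ given by

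$$c_{2n}=\gamma\sum_j\eta_jf_j,\qquad c_{2n+1}=\alpha_n\sum_i\omega_{i,n}f_{r+i}.$$

Since $p\ge2$, this sequence determines both the algorithm and its parameters. In this way $\Theta$ becomes a $\sigma$-compact subset of $([0,1]^q)^{\mathbb N}$.

Write $s_m=\sum_kc_{m,k}<1$, and call $k$ *active at $m$* if $c_{m,k}>0$. Let $\Theta(N)$ be the set of choices whose nonzero entries $c_{m,k}$ are all at least $1/N$. These sets are relatively closed and cover $\Theta$.

**Definition 2.2.** The *shift* $\sigma:\Theta\to\Theta$ deletes $\alpha_0$ on $\Theta_S$, and deletes $\alpha_0,\dots,\alpha_{p-1}$ on $\Theta_C$. A set $E\subset\Theta$ is *invariant* if $\sigma^{-1}(E)=E$. The smallest invariant set containing $E$ is denoted by $[E]$.

If $c'_m=c_{m+\ell}$ for some $\ell\in\mathbb Z$ and all large $m$, then $c'\in[\{c\}]$. Indeed, comparing supports shows that the algorithms agree, that $\ell$ is even, and that $2p$ divides $\ell$ in the cyclic case. Hence $\sigma^ac'=\sigma^bc$ for some $a,b$.

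A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets and their projections are analytic, and the class is closed under countable unions and intersections [8, §14].

**Definition 2.3.** A *model* consists of a separable Hilbert space $H\ne\{0\}$, a closed subspace $Z$, and continuous mappings $B_1,\dots,B_q:H\to Z^\perp$ such that, for each $k$,

(M1) $\langle B_kx,x\rangle\ge\|B_kx\|^2$ for all $x\in H$;

(M2) $x_l\rightharpoonup x$ and $B_kx_l\to0$ imply $x\in Z$.

In a model, $\|B_kx\|\le\|x\|$, the zero set of each $B_k$ is $Z$, and each $I-B_k$ is directed. Hence $A=I$, $T_j=I-B_j$, $U_i=I-B_{r+i}$ is an admissible problem with $\Omega=Z$. With $X_{2n}=x_n$ and $X_{2n+1}=u_n$, both algorithms read

$$X_{m+1}=X_m-\sum_kc_{m,k}B_kX_m.\tag{2.1}$$

By (M1) and $s_m<1$,
$$\|X_{m+1}\|^2\le\|X_m\|^2-\sum_kc_{m,k}\langle B_kX_m,X_m\rangle .$$
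The nonzero $c_{m,k}$ are bounded below, so

$$\sum_m\ \sum_{k\text{ active at }m}\langle B_kX_m,X_m\rangle<\infty.\tag{2.2}$$

The $Z$-component of $X_m$ is constant. If the run does not converge in norm, the norm of its $Z^\perp$-component therefore decreases to a positive limit.

**Lemma 2.2.** *The Hilbert direct sum of countably many models is a model. Its sets $\mathcal W$ and $\mathcal R$ are the unions of the corresponding sets of the summands.*

*Proof.* The bound $\|B_kx\|\le\|x\|$ and dominated convergence show that the summed mappings are well defined and continuous. Conditions (M1) and (M2) are checked in each component. Along a run, each component of $X_m$ and of $B_kX_m$ is bounded in norm by the corresponding component of the starting point. Hence the run converges, or its residuals tend to zero, if and only if this happens in every component. □

**Lemma 2.3.** *Let $E\subset\Theta$ be nonempty and analytic. There are a separable Hilbert space $Z$, a closed subset $F$ of its ball of radius $2$, and linear maps $c_m:Z\to\mathbb R^q$ with $\|c_m\|\le2^m$, such that*
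$$E=\{c(z):z\in F\},\qquad\text{where }c(z)=(c_m(z))_{m\ge0}.$$

*Proof.* Let $\nu\mapsto c^\nu$ be a continuous map of $\mathbb N^{\mathbb N}$ onto $E$. In $Z=\ell^2(\mathbb R^q)\oplus\ell^2(\mathbb N\times\mathbb N)$, let $F$ consist of the points

$$z^\nu=\Big((2^{-m}c_m^\nu)_{m\ge0},\ \sum_{k\ge0}2^{-k-1}e_{k,\nu_k}\Big).$$

They depend continuously on $\nu$ and have norm at most $2$. If a sequence of these points converges, then each coordinate $\nu_k$ is eventually constant, so the limit belongs to $F$. Define $c_m(z)$ as $2^m$ times the $m$-th entry of the first component of $z$. □

The next lemma provides the path that the exceptional runs will follow. Part (iii) says that a step of the wrong length leaves this path.

**Lemma 2.4.** *Let $M\ge2$ and $h_n=1/(n+M)$. There are unit vectors $y_n$ in a separable Hilbert space $Y$ with the following properties, where $\Delta_n=y_{n+1}-y_n$.*

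(i) *$y_n\rightharpoonup0$, $\langle y_n,y_m\rangle\ge0$ and $\|\Delta_n\|\le h_n$.*

(ii) *For $n\ne m$,*
$$\max\{h_n,h_m\}\le3\|y_n-y_m\|,\qquad\|\Delta_n-\Delta_m\|\le18h_0\|y_n-y_m\|.$$

(iii) *Consider a sequence of triples $(n,n',t)$ with $n\to\infty$ and $t$ in a compact subset of $(0,\infty)$. If $\operatorname{dist}(y_n+t\Delta_n,\mathbb R_+y_{n'})=o(h_n)$, then $t\to1$, and eventually $n'=n+1$.*

*Proof.* Define $\Phi:\mathbb R^3\to Y=L^2(\mathbb R^3)$ by $\Phi(a)(\xi)=(2/\pi)^{3/4}e^{-|\xi-a|^2}$. Then $\langle\Phi(a),\Phi(b)\rangle=e^{-|a-b|^2/2}$. Differentiating this identity shows that $D\Phi(a)$ is an isometry and that $\|D^2\Phi\|\le2$. The identity also gives

$$\tfrac12\min\{|a-b|,1\}\le\|\Phi(a)-\Phi(b)\|\le|a-b|.$$

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and put

$$v_n=2^{-1/2}(1,e^{\mathrm in/M}),\qquad a_n=\sum_{k<n}h_kv_k,\qquad y_n=\Phi(a_n).$$

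Since $|a_n|\to\infty$, (i) holds.

Let $n<m$ and $S=\sum_{n\le k<m}h_k$. Then $S/\sqrt2\le|a_n-a_m|\le S$, so

$$\|y_n-y_m\|\ge\tfrac13\min\{S,1\}\ge\tfrac13h_n.\tag{2.3}$$

By Taylor's formula,

$$\|\Delta_n-\Delta_m\|\le2h_n^2+(h_n-h_m)+h_m|v_n-v_m|+2h_m|a_n-a_m|\le6h_0S.$$

Here we used $h_k-h_{k+1}\le h_0h_k$, $|v_n-v_m|\le(m-n)h_0$ and $(m-n)h_m\le S$. Also $\|\Delta_n-\Delta_m\|\le2h_0$. Together with (2.3), this gives (ii).

For (iii), note that $\|y_n+t\Delta_n\|^2=1+(t^2-t)\|\Delta_n\|^2$. The hypothesis therefore gives
$$\|y_{n'}-y_n-t\Delta_n\|=o(h_n).$$
By (2.3), the sum of the $h_k$ between $n$ and $n'$ is $O(h_n)$. Since $h_{n+j}/h_n\to1$ for each fixed $j$, the difference $n'-n$ is bounded.

Take any subsequence on which $n'-n=j$ is constant and $t\to t_*>0$. Taylor's formula and the isometry $D\Phi(a_n)$ give $|a_{n'}-a_n-th_nv_n|=o(h_n)$. The real coordinate yields $j=t_*$, so $j\ge1$. The complex coordinate yields $\sum_{k=0}^{j-1}e^{\mathrm ik/M}=j$, which forces $j=1$. □

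**Lemma 2.5.** *Let $\Gamma$ be a nonempty set of unit vectors in a Hilbert space $H$, and let $0<\delta\le1/60$. Suppose that $g:\Gamma\to H$ is $\delta$-Lipschitz, with $\|gx\|\le\delta$ and $\langle gx,x\rangle\ge\|gx\|^2$ on $\Gamma$. Then $g$ has a positively homogeneous, $43\delta$-Lipschitz extension $B:H\to H$ such that*

$$\langle Bx,x\rangle\ge\|Bx\|^2+\delta\operatorname{dist}(x,\Gamma)\qquad\text{for }\|x\|=1.\tag{2.4}$$

*Proof.* By the Kirszbraun–Valentine theorem [13], a Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant. Extend $g$, compose with the projection onto the ball of radius $\delta$, and call the result $G$. The function $\langle Gx,x\rangle-\|Gx\|^2$ is $3\delta$-Lipschitz on the unit sphere and nonnegative on $\Gamma$.

For a unit vector $x$, put $d=\operatorname{dist}(x,\Gamma)\le2$ and $Bx=Gx+5\delta d\,x$. Then

$$\langle Bx,x\rangle-\|Bx\|^2\ge-3\delta d+5\delta d-10\delta^2d-25\delta^2d^2\ge\delta d.$$

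On the sphere, $B$ is bounded by $11\delta$ and is $16\delta$-Lipschitz. Its positively homogeneous extension thus has Lipschitz constant at most $11\delta+2\cdot16\delta$. □

We shall also use the following fact [10, Chapter II, §3]. For two disjoint closed sets in a separable Hilbert space, there is a $C^\infty$ function with values in $[0,1]$ that equals $0$ on one set and $1$ on the other.

## 3. Main results

Given an integer $N\ge1$, put $K=72N^2$ and apply Lemma 2.4 with some $M\ge4K+q$. Set

$$\rho_n=1-Kh_n^2,\qquad R_n=\rho_0\cdots\rho_{n-1},\qquad D_n=y_n-\rho_ny_{n+1}=-\Delta_n+Kh_n^2y_{n+1}.$$

Since $\sum_nKh_n^2\le1/4$ and $Kh_0\le1$, we have

$$\tfrac34\le R_n\le1,\qquad\|D_n\|\le2h_n,\qquad\langle D_n,y_n\rangle\ge Kh_n^2.\tag{3.1}$$

In the first construction a point has three components. The first stores a choice of parameters, the second follows the path $R_ny_n$, and the third keeps a permanent record of any discrepancy between the stored parameters and those actually used.

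**Lemma 3.1.** *Let $E\subset\Theta(N)$ be nonempty and analytic.*

(a) *There is a model with $E\subset\mathcal W\subset[E]$ and $\mathcal R=\emptyset$.*

(b) *If $E\subset\Theta_C$, there is a model with $E\subset\mathcal R\subset\mathcal W\subset[E]$.*

*In both cases the $B_k$ are of class $C^\infty$ and agree with a linear map on the ball of radius $1/2$. For each $\theta\in E$, a failing run starts at index $0$.*

*Proof.* **Step 1. The mappings.** Take $Z$ and $F$ from Lemma 2.3, and let $s_n(z)$ be the sum of the coordinates of $c_n(z)$. Let $H=Z\oplus Y\oplus\ell^2(\mathbb R^q)$, with points $x=(z,y,w)$ and $w=(w^l)_{l\ge0}$. Put $\varepsilon_n=2^{-n}h_n^2$, $\kappa_n=\varepsilon_n/4$, and

$$O_n=\{(z,y,w):\ \operatorname{dist}(z,F)<\varepsilon_n,\ \|y-R_ny_n\|<\varepsilon_n,\ \|w\|<\varepsilon_n\}.$$

These sets are disjoint, because $\|R_ny_n-R_my_m\|\ge\frac14\max\{h_n,h_m\}$ for $n\neq m$. They form a locally finite family, because $\{R_ny_n\}$ has no norm convergent subsequence. On $O_n$ we have

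$$\|y\|>\tfrac12,\qquad\tfrac1{2N}\le s_n(z)\le2,\qquad|c_{n+1}(z)|,\ |c_{n+2}(z)|\le2.$$

On $O_n$, put $P_n=R_nD_n/s_n(z)$ and define $Q_{k,n}\in\ell^2(\mathbb R^q)$ by

$$Q_{k,n}^l=\begin{cases}\kappa_nf_k,&l=n,\\ (w^l-\kappa_lc_l(z))/s_n(z),&n\text{ even and }l\in\{n+1,n+2\},\\0,&\text{otherwise.}\end{cases}$$

Choose a $C^\infty$ function $\chi_n:H\to[0,1]$ with closed support in $O_n$ that equals $1$ whenever $z\in F$, $y=R_ny_n$ and $\|w\|\le\varepsilon_n/2$. Choose a smooth $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi=1$ on $[1/2,1]$.

Let $J_{2l}=\{1,\dots,r\}$. Let $J_{2l+1}=\{r+1,\dots,q\}$ in case (a), and $J_{2l+1}=\{r+[l]\}$ in case (b). If $x\in O_n$ and $k\in J_n$, define

$$B_kx=\Big(0,\ \chi_nP_n+(1-\chi_n)\frac y2,\ \psi(\chi_n)Q_{k,n}+(1-\psi(\chi_n))\frac w2\Big).\tag{3.2}$$

In all other cases, define

$$B_kx=(0,y/2,w/2).\tag{3.3}$$

By local finiteness, the $B_k$ are of class $C^\infty$. They are given by (3.3) on the ball of radius $1/2$.

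**Step 2. They form a model.** On $O_n$, (3.1) gives $\|P_n\|\le4Nh_n$ and

$$\langle P_n,y\rangle-\|P_n\|^2\ge\tfrac9{32}Kh_n^2-4Nh_n\varepsilon_n-16N^2h_n^2\ge h_n^2.$$

The third component of (3.2) has norm at most $5N\varepsilon_n$. Since $v\mapsto\langle v,y\rangle-\|v\|^2$ is concave, in case (3.2) we obtain

$$\langle B_kx,x\rangle-\|B_kx\|^2\ge\chi_nh_n^2+\frac{1-\chi_n}{16}-30N^2\varepsilon_n^2\ge\frac{h_n^2}2+\frac{1-\chi_n}{32}.\tag{3.4}$$

In case (3.3) the left side equals $(\|y\|^2+\|w\|^2)/4$. This proves (M1).

Suppose that $x_l\rightharpoonup x$ and $B_kx_l\to0$. After passing to a subsequence, either (3.3) always applies, or $x_l\in O_{n_l}$ with $n_l\to\infty$ by (3.4). In both cases the last two components of $x_l$ tend weakly to zero. This proves (M2).

**Step 3. Failure on $E$.** Let $c=c(z)$ with $z\in F$. For even $n$, let $w_n$ have the single nonzero entry $w_n^n=\kappa_nc_n$. For odd $n$, let its nonzero entries be $w_n^l=\kappa_lc_l$ for $l=n,n+1$. Put $X_n=(z,R_ny_n,w_n)$.

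Then $\chi_n(X_n)=1$, and every index active at $n$ lies in $J_n$. Substituting (3.2) shows that $\{X_n\}$ satisfies (2.1). Its second component is weakly null and has norm at least $3/4$, so $c\in\mathcal W$. In case (b), formula (3.3) applies to $B_{r+i}X_{2l+1}$ for every $i\ne[l]$. Hence $\operatorname{res}(u_l)\ge3/8$ for all $l$, and $c\in\mathcal R$.

**Step 4. No failure outside $[E]$.** Let $X_m=(z,Y_m,W_m)$ come from a run of an arbitrary $c'\in\Theta$ that does not converge in norm. Then $\|Y_m\|^2+\|W_m\|^2$ is bounded away from zero. By (2.2), for large $m$ formula (3.3) applies to no active index.

Thus $X_m\in O_{n_m}$, and all active indices lie in $J_{n_m}$. In particular, $n_m\equiv m\pmod 2$. By (2.2) and (3.4), $n_m\to\infty$ and $\chi:=\chi_{n_m}(X_m)\to1$. Consequently $z\in F$ and $W_m\to0$. Put $c=c(z)\in E$.

Write $n=n_m$ and $n'=n_{m+1}$. Formula (3.2) gives

$$Y_{m+1}=\lambda_mR_n(y_n+t_m\Delta_n)+O(h_n^2),$$

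where
$$\lambda_m=1-\frac{s'_m(1-\chi)}2\to1,\qquad t_m=\frac{\chi s'_m}{\lambda_ms_n}.$$
For large $m$, the $t_m$ lie in a compact subset of $(0,\infty)$.

We also have $Y_{m+1}=R_{n'}y_{n'}+O(h_{n'}^2)$. Normalizing the two expressions gives $\|y_{n'}-y_n\|=O(h_n+h_{n'}^2)$, so $h_{n'}=O(h_n)$ by Lemma 2.4(ii). Hence
$$\operatorname{dist}(y_n+t_m\Delta_n,\mathbb R_+y_{n'})=O(h_n^2).$$
By Lemma 2.4(iii), $t_m\to1$, and $n_m=m+\ell$ for a fixed even $\ell$ and all large $m$. For even $m$ we have $s'_m/s_n=\gamma'/\gamma$. It follows that $\gamma'=\gamma$.

For large $m$ we also have $\psi(\chi)=1$. Fix a large $l$ and follow the $l$-th entry of $W_m$. Because $\gamma'=\gamma$, the step taken in $O_n$, where $n$ is the even member of $\{l-2,l-1\}$, sets this entry to exactly $\kappa_lc_l$. The next step to affect it is the one taken in $O_l$, which changes it to
$$\kappa_l(c_l-c'_{l-\ell}).$$
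No later step affects it. Since $W_m\to0$, we conclude that $c_l=c'_{l-\ell}$ for all large $l$. Thus $c'\in[E]$.

Finally, a norm convergent run has its limit in $Z$ by (2.2), so its residuals vanish by continuity. This gives $\mathcal R\subset\mathcal W$. In case (a), along a nonconvergent run, (3.2) applies to every $B_{r+i}X_m$ for large odd $m$. These vectors tend to zero, because $n_m\to\infty$ and $\chi\to1$. Hence $\mathcal R=\emptyset$ in case (a). □

We can now describe all possible pairs $(\mathcal W,\mathcal R)$.

**Theorem 3.1.** *For $E,E'\subset\Theta$, the following are equivalent.*

(i) *Some admissible problem has $\mathcal W=E$ and $\mathcal R=E'$.*

(ii) *The sets $E$ and $E'$ are analytic and invariant, and $E'\subset E\cap\Theta_C$.*

*When* (ii) *holds, the problem can be chosen with $H_1=H_2$, $A=I$ and directed operators of class $C^\infty$, and with failing runs that start at index $0$.*

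*Proof.* Assume (i). For a fixed starting index, $x_n$ and $\operatorname{res}(u_n)$ depend continuously on $(\theta,x_{n_0})$. The pairs whose run is not Cauchy therefore form a Borel subset of $\Theta\times H_1$, and so do the pairs whose residuals do not tend to zero. Projecting and taking the union over $n_0$ shows that $\mathcal W$ and $\mathcal R$ are analytic.

After reindexing, every run of $\sigma\theta$ is a run of $\theta$, and every run of $\theta$ has a tail that is a run of $\sigma\theta$. Thus both sets are invariant.

Lemma 2.1 gives $\mathcal R\cap\Theta_S=\emptyset$. It also gives $u_n-x_n\to0$ and, for a cyclic run, $u_n-U_{[n]}u_n\to0$. If such a run converges in norm, continuity shows that every $U_i$ fixes its limit and that $\operatorname{res}(u_n)\to0$. Hence $\mathcal R\subset\mathcal W$.

Now assume (ii). Apply Lemma 3.1(a) to each nonempty $E\cap\Theta(N)$, and Lemma 3.1(b) to each nonempty $E'\cap\Theta(N)$. Take the direct sum of these models and of the model $B_k=I/2$ on $\mathbb R$. By Lemma 2.2 and invariance, $\mathcal W=E$ and $\mathcal R=E'$.

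On a ball of radius $1/4$ about any point, all but finitely many components have norm less than $1/2$, and the mappings act linearly on those components. Hence the summed mappings are of class $C^\infty$. □

The preceding mappings vary rapidly on small sets, and their solution set is large. For constant relaxation we can remove both features. The stored parameters will now travel with the iterate.

**Lemma 3.2.** *Let $\varepsilon>0$, and let $E\subset\Theta_0\cap\Theta(N)$ be nonempty and analytic. There is a model with solution set $\{0\}$ and $\varepsilon$-Lipschitz mappings $B_k$ such that $\mathcal W\cap\Theta_0=E$.*

*Proof.* **Step 1. The mappings.** Take $Z$ and $F$ from Lemma 2.3. For $z\in F$, put
$$\hat z=(2,z)/\sqrt{4+\|z\|^2}\in\mathbb R\oplus Z.$$
These unit vectors have nonnegative inner products, and $z$ is a Lipschitz function of $\hat z$ with an absolute constant. In the Hilbert tensor product $H=(\mathbb R\oplus Z)\otimes(Y\oplus\mathbb R^q)$, let

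$$\Gamma=\{\hat z\otimes y_n:z\in F,\ n\ge0\}.$$

For unit vectors $y,y'$ with $\langle y,y'\rangle\ge0$, we have

$$\max\{\|\hat z-\hat z'\|,\|y-y'\|\}\le\|\hat z\otimes y-\hat z'\otimes y'\|,\tag{3.5}$$

because the square of the right side is $2-2\langle\hat z,\hat z'\rangle\langle y,y'\rangle$. The condition $\langle y,y'\rangle\ge0$ holds automatically if the right side is less than $\sqrt2$.

Put $\tau_k(z)=s_0(z)$ for $k\le r$, and $\tau_k(z)=s_1(z)$ for $k>r$. These are the parameters $\gamma$ and $\alpha$ of $c(z)$, and they lie in $[1/N,1]$. Define $g_k(\hat z\otimes y_n)=\hat z\otimes b_{k,n}(z)$, where

$$b_{k,n}(z)=\frac{D_n}{\tau_k(z)}+h_0h_n\Big(f_k-\frac{c_n(z)}{\tau_k(z)}\Big).$$

By (3.1),

$$\|b_{k,n}(z)\|\le3Nh_n,\qquad\langle b_{k,n}(z),y_n\rangle\ge Kh_n^2\ge\|b_{k,n}(z)\|^2.\tag{3.6}$$

We estimate the Lipschitz constant of $g_k$. Let $d=\|\hat z\otimes y_n-\hat z'\otimes y_m\|$, and let $C$ denote constants depending only on $N,p,r$. On $F$ the sequence $c_n(z)$ has period $2p$, so it is Lipschitz in $z$ uniformly in $n$. Hence (3.5) gives
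$$\|\hat z\otimes b_{k,n}(z)-\hat z'\otimes b_{k,n}(z')\|\le Ch_0d.$$
For $n\ne m$, Lemma 2.4(ii) gives

$$\|b_{k,n}(z')-b_{k,m}(z')\|\le N\|\Delta_n-\Delta_m\|+Ch_0(h_n+h_m)\le Ch_0d.$$

Since $h_0=1/M$, we can choose $M$ so large that Lemma 2.5 applies to every $g_k$ with $\delta=\min\{\varepsilon/43,1/60\}$. Let $B_k$ be the resulting extensions. They are $\varepsilon$-Lipschitz and satisfy (M1).

Suppose that $v_l$ are unit vectors and $B_kv_l\to0$. By (2.4), $\|v_l-\hat z_l\otimes y_{n_l}\|\to0$ for suitable $z_l$ and $n_l$. Then $b_{k,n_l}(z_l)\to0$, so $n_l\to\infty$ by (3.6). Hence $v_l\rightharpoonup0$. By homogeneity, (M2) holds with the subspace $\{0\}$.

**Step 2. Failure on $E$.** For $a\in\mathbb R^q$ and $t=\sum_ka_k/\tau_k(z)$, we have

$$\sum_ka_kb_{k,n}(z)=tD_n+h_0h_n(a-tc_n(z)).\tag{3.7}$$

For $a=c_n(z)$ we get $t=1$, and the sum is $D_n$. Therefore $X_m=R_m\,\hat z\otimes y_m$ satisfies (2.1) for $c(z)$. This sequence is weakly null and has norms at least $3/4$. Thus $E\subset\mathcal W$.

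**Step 3. No other failure in $\Theta_0$.** Take a nonconvergent run of $c'\in\Theta_0$, and put $v_m=X_m/\|X_m\|$. By (2.2) and (2.4), there are $z_m\in F$ and indices $n_m$ such that
$$e_m:=\|v_m-\hat z_m\otimes y_{n_m}\|\qquad\text{satisfies}\qquad\sum_me_m<\infty.$$
As in Step 1, $n_m\to\infty$ and $v_m\rightharpoonup0$.

Write $n=n_m$, and put

$$t_m=\sum_k\frac{c'_{m,k}}{\tau_k(z_m)},\qquad Y_m=y_n-t_mD_n-h_0h_n\big(c'_m-t_mc_n(z_m)\big).$$

The $t_m$ lie in a compact subset of $(0,\infty)$, and $Y_m=y_n+O(h_n)$. By (2.1), (3.7) and the Lipschitz property,
$$v_{m+1}=\hat z_m\otimes Y_m/\|Y_m\|+O(e_m).$$
For large $m$, (3.5) now yields

$$\|\hat z_{m+1}-\hat z_m\|+\Big\|y_{n_{m+1}}-\frac{Y_m}{\|Y_m\|}\Big\|=O(e_m+e_{m+1}).\tag{3.8}$$

In particular, $z_m$ converges to some $z$, and $z\in F$ because $F$ is closed.

We also have $\|v_{m+1}-v_m\|=O(h_{n_m}+e_m)$. The weakly null unit vectors $v_m$ cannot converge in norm, so $\sum_mh_{n_m}=\infty$. Hence there is a subsequence of indices $m$ along which
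$$e_m+e_{m+1}+e_{m+2}=o(h_{n_m}).$$

Along this subsequence, the $Y$-component of (3.8) and Lemma 2.4(iii) give $t_m\to1$ and, eventually, $n_{m+1}=n_m+1$. The $\mathbb R^q$-component then gives $c'_m-c_{n_m}(z_m)\to0$. Since $h_{n+1}/h_n\to1$, the same argument applies at $m+1$.

The sequences $c'$ and $c(z)$ take only finitely many values, and $z_m\to z$. Thus, for some $m$ and $n$,
$$c'_m=c_n(z),\qquad c'_{m+1}=c_{n+1}(z).$$
Two consecutive terms determine an element of $\Theta_0$. Hence $c'=c(z)\in E$. □

**Theorem 3.2.** *Let $\varepsilon>0$, and let $E\subset\Theta_0$ be analytic. There is an admissible problem with $H_1=H_2$ and $A=I$ such that:*

(i) *all $U_i$ and $T_j$ are directed and have $0$ as their only fixed point;*

(ii) *all $I-U_i$ and $I-T_j$ are $\varepsilon$-Lipschitz;*

(iii) *for $\theta\in\Theta_0$, the iterates converge in norm from every starting point if and only if $\theta\notin E$.*

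*Proof.* We may assume $\varepsilon\le1$. Apply Lemma 3.2 to each nonempty $E\cap\Theta(N)$. Take the direct sum of these models and of the model $B_k=\varepsilon I$ on $\mathbb R$. Direct sums preserve (i) and (ii), and Lemma 2.2 gives (iii). □

By Theorem 3.1, continuity alone does not control the residuals of Algorithm 2. Our last theorem shows what uniform continuity provides.

**Theorem 3.3.** *Fix a cyclic choice with $\alpha_n\equiv\alpha$. Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)\ge1$. For $L\ge p^2$, let $\mathcal E_L$ be the supremum of $\min_{0\le n<L}\operatorname{res}(u_n)$ over all admissible problems satisfying*
$$\|(I-U_i)x-(I-U_i)x'\|\le\varphi(\|x-x'\|)\qquad\text{for all }i,x,x',$$
*and over all $x_0$ with $\operatorname{dist}(x_0,\Omega)\le1$. Then*

$$C^{-1}\min\{1,\varphi(p/\sqrt L)\}\le\mathcal E_L\le C\min\{1,\varphi(p/\sqrt L)\},$$

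*where $C$ depends only on $\alpha,\gamma,\beta,\mu$. The lower bound already holds in the plane.*

*Proof.* We use that $\varphi$ is subadditive, that $\varphi(t)\ge\min\{t,1\}$, and that $\varphi(at)\le a\varphi(t)$ for $a\ge1$.

By Lemma 2.1 and (1.2),
$$\sum_n\big(\|u_n-U_{[n]}u_n\|^2+\|u_{n+1}-u_n\|^2\big)\le C_1,$$
with $C_1=C_1(\alpha,\gamma,\beta,\mu)$. One of the first $\lfloor L/p\rfloor$ cycles contributes at most $2C_1p/L$ to this sum. By the Cauchy–Schwarz inequality, its points $u_n$ lie within $\sqrt{2C_1}\,p/\sqrt L$ of each other. Each $U_i$ is evaluated at one of them, so throughout this cycle
$$\operatorname{res}(u_n)\le\sqrt{2C_1p/L}+\varphi\big(\sqrt{2C_1}\,p/\sqrt L\big)\le C\varphi(p/\sqrt L).$$
Demicontractivity also gives $\operatorname{res}(u_n)\le2\operatorname{dist}(u_n,\Omega)/(1-\beta)\le2/(1-\beta)$. This proves the upper bound.

For the lower bound, take $H_1=H_2=\mathbb C$ and $A=T_j=I$. Put

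$$a=\frac{16\pi}{\alpha^2},\quad m=p\Big\lceil\frac{a\sqrt L}p\Big\rceil,\quad\vartheta=\frac{2\pi}m,\quad\rho=1-\frac{8\vartheta^2}{\alpha^2},\quad g=\frac{1-\rho e^{\mathrm i\vartheta}}\alpha.$$

Then $m\le(a+1)\sqrt L$ and $\vartheta\le\alpha^2/(8\sqrt L)$. It follows that
$$\rho^L\ge\tfrac12,\qquad|g|\le2\vartheta/\alpha\le\tfrac14,\qquad\operatorname{Re}g\ge2|g|^2>0.$$

Let $\Gamma_i$ be the union of the rays $\mathbb R_+e^{\mathrm in\vartheta}$ with $[n]=i$, and let $P$ be the projection onto the unit disc. Define

$$\chi_i(x)=\tfrac16\min\{1,\varphi(\operatorname{dist}(x,\Gamma_i))\},\qquad U_ix=x-(g+\chi_i(Px))Px.$$

Since $\operatorname{Re}(g+\chi_i)\ge|g+\chi_i|^2>0$, each $U_i$ is directed with fixed point set $\{0\}$. If $|x-x'|=t$, then $|Px-Px'|\le2\varphi(t)$, so $I-U_i$ has modulus at most
$$2(\tfrac14+\tfrac16)\varphi+\tfrac16\varphi=\varphi.$$
In the plane, continuity implies demiclosedness. Thus the problem is admissible.

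The run from $x_0=1$ is $u_n=x_n=\rho^ne^{\mathrm in\vartheta}$, because $\chi_{[n]}(x_n)=0$. Let $n<L$ and $i=[n+\lfloor p/2\rfloor]$. Since $p$ divides $m$, the angle between $x_n$ and $\Gamma_i$ is $\lfloor p/2\rfloor\vartheta\in[p\vartheta/3,\pi/2]$. Hence
$$\operatorname{dist}(x_n,\Gamma_i)\ge\frac{p\vartheta}{3\pi}\ge\frac{2p}{3(a+1)\sqrt L}.$$
Since $\operatorname{res}(u_n)\ge\chi_i(x_n)/2$, the lower bound follows. □

*Remark* 3.1. Taking $E=E'=\Theta_C$ in Theorem 3.1 gives a smooth problem for which Algorithm 1 always converges in norm, while every cyclic choice has a run whose residuals do not tend to zero. The step that fails in the proof of [12, Theorem 3.2] is the passage from $u_{n+i}-u_n\to0$ to $U_ku_{n+i}-U_ku_n\to0$. It is valid if the $U_k$ are uniformly continuous on bounded sets.

Weak convergence does not need this step, by a standard argument (compare [14]). If $x_{n_l}\rightharpoonup x$, choose $m_l\in[n_l,n_l+p)$ with $[m_l]=i$. Lemma 2.1 gives $u_{m_l}\rightharpoonup x$ and $u_{m_l}-U_iu_{m_l}\to0$, so $U_ix=x$.

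*Remark* 3.2. Taking $E=\Theta_S$ and $E'=\emptyset$ gives a problem for which Algorithm 2 always converges in norm and Algorithm 1 fails for every choice of parameters. More generally, every shift-invariant Borel condition on the parameters is the exact criterion for norm convergence in some smooth problem. Examples are the convergence of $\{\alpha_n\}$, the condition $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$, and their negations.

*Remark* 3.3. Theorem 3.2 gives a $(1+\varepsilon)$-Lipschitz problem in which a constant relaxation $\alpha$ yields norm convergence from every starting point exactly when $\alpha$ is rational. This is impossible for nonexpansive $U_i$ and $T_j$. In that case every step is nonexpansive, so $\inf_n\operatorname{dist}(x_n,\Omega)$ is $1$-Lipschitz in $x_0$ and upper semicontinuous in $\theta$. By Lemma 2.1, it vanishes exactly when the run converges in norm. Testing a countable dense set of starting points shows that $\mathcal W\cap\Theta_0$ is an $F_\sigma$ set, whereas the irrationals in an interval do not form one.
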